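# Optimal Overlap for the Asynchronous Solution of Graph-Structured Optimization Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much overlap a decentralized scheme needs to solve a graph-structured positive definite quadratic program under arbitrary delays. Existing guarantees that are uniform in the network size assume diagonal dominance or slowly growing neighborhoods. We use neither assumption. On bounded-degree networks with no $K_h$ minor, the worst-case overlap is $\Theta(\sqrt\kappa\log(h\kappa))$, where $\kappa$ is the condition number. An explicit scheme attains the upper bound for every partition, and the lower bound holds for all stationary linear schemes with nodewise delays. An overlap of order $\sqrt\kappa\log\kappa$ also suffices on planar networks of any degree and on bounded-degree networks with small separators. The analysis rests on a decay theorem for the entrywise absolute value of the inverse that needs no growth condition. We also show that exact subproblem solutions can cause divergence on planar networks, at a rate that worsens exponentially with the overlap.**

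***Index Terms*—decomposition, asynchronous iterations, graph minors**

## I. Introduction

Estimation and control problems on large networks are often divided among processors that cannot afford to wait for each other. Shin, Zavala, and Anitescu [1] proposed to coordinate such processors through overlapping subdomains, following the restricted Schwarz method [2]. They bounded the convergence factor by a product of two terms, and proved convergence under arbitrary delays when this product is less than one. The first term decays exponentially with the overlap $\omega$. The second is the total coupling across the boundary of an expanded subdomain.

The second term can grow exponentially with $\omega$. This happens on radial networks, scenario trees, and many planar networks and graded meshes. The bound may then be vacuous until each subproblem covers most of the network. This leaves open a basic question about the architecture: *on which networks can a fixed overlap replace synchronization, and how large must that overlap be?*

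Later work faces the same obstacle. The rate for constrained problems in [3] contains a boundary term of the same kind. The decomposition method of [4] assumes polynomial growth of neighborhoods, which its authors note excludes scenario trees. The distributed control results of [5] assume subexponential growth. Entrywise decay estimates [6], [7] hold on any graph, but summing them requires a growth condition, as do the matrix algebras of [8]. In the literature on asynchronous iterations, the criterion of Chazan and Miranker [9], [10] is usually met through an M-matrix or diagonal dominance assumption [11]–[13]. General positive definite systems have been treated using bounded delays and randomization [14].

We show that separators can take over the role of growth. Our contributions are as follows.

(i) We prove that, on networks that exclude a minor, taking entrywise absolute values of a matrix polynomial costs only a polynomial factor in its degree. The same holds on bounded-degree networks with small separators. This gives exponential decay of sensitivity in aggregate form.

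(ii) We obtain a totally asynchronous scheme whose overlap and rate are independent of the network size and of the partition.

(iii) We prove matching lower bounds for all stationary linear schemes. In particular, a minor-closed family admits a size-independent overlap if and only if it is not the family of all graphs.

(iv) We show that the scheme of [1], which solves its subproblems exactly, admits no such overlap on planar networks, even in synchronous mode.

Section II fixes the setting, and Section III develops the matrix estimates. Section IV analyzes the scheme, Section V presents the worst-case networks, and Section VI concludes. The longer proofs are in the Appendix.

## II. Notation and Setting

Let $G(V,E)$ be a graph with $V=\{1,\dots,n\}$, distance $d_G$, and degrees at most $\Delta$, where $\Delta\ge3$. An $m$-ball is the set of nodes within distance $m$ of a given node, and $N_m$ is the largest size of an $m$-ball. As in [1], the bandwidth $\mathcal B_G(A)$ is the largest $d_G(i,j)$ with $A_{ij}\neq0$.

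Absolute values and inequalities of vectors and matrices are entrywise. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\rho$ for the spectral radius, and $T_m$ for the Chebyshev polynomials. The letters $c$ and $C$ denote positive absolute constants, and parameters appear as subscripts when a constant depends on them.

A *depth-$r$ minor* of $G$ is obtained from a subgraph by contracting disjoint connected subgraphs of radius at most $r$. A *minor* has no restriction on $r$. The largest ratio of edges to nodes in a depth-$r$ minor is denoted by $\nabla_r(G)$. Planar graphs do not have the complete graph $K_5$ as a minor.

We say that $G$ has *$(\gamma,\delta)$-separators*, with $\gamma\ge1$ and $0<\delta\le1$, if every subgraph on $n'$ nodes can be split into two mutually nonadjacent parts of size at most $2n'/3$ by deleting at most $\gamma(n')^{1-\delta}$ nodes.

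The problem of interest is

$$\min_x\ \tfrac12x^THx-f^Tx, \tag{1}$$

where $H$ is symmetric, $\mathcal B_G(H)\le1$, and the eigenvalues of $H$ lie in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$. Larger bandwidths are treated in Section IV-C. We set

$$x^*:=H^{-1}f,\qquad \kappa:=\frac{\lambda_{\max}}{\lambda_{\min}},\qquad q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \xi(\lambda):=\frac{\lambda_{\max}+\lambda_{\min}-2\lambda}{\lambda_{\max}-\lambda_{\min}}.$$

By enlarging the interval if necessary, we assume $\kappa\ge2$.

Given a partition $\{V_k\}$ of $V$, let $V_k^\omega$ be the set of nodes within distance $\omega$ of $V_k$, and let $H_k^\omega$ be the corresponding principal submatrix. A *scheme with overlap $\omega$* is an iteration $x\leftarrow x+U(f-Hx)$ in which the rows of $U$ indexed by $V_k$ are supported on $V_k^\omega$. In [1], these rows are taken from $(H_k^\omega)^{-1}$. We call this choice the *exact scheme*.

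With $S:=I-UH$, the asynchronous iteration is

$$x_i^{(t+1)}=\begin{cases}\sum_jS_{ij}\,x_j^{(\tau_{ij}(t))}+(Uf)_i,&t\in\mathcal T_i,\\ x_i^{(t)},&\text{otherwise.}\end{cases} \tag{2}$$

**Assumption 1** (Total asynchronism [10]). Each set $\mathcal T_i$ is infinite, $0\le\tau_{ij}(t)\le t$, and $\tau_{ij}(t)\to\infty$ as $t\to\infty$.

This model contains the subdomain-wise delays of [1], and the two coincide when each subdomain is a single node. We measure time in *epochs*. Let $t_0=0$. Let $t_{\ell+1}$ be the first time such that $\mathcal T_j$ meets $[t_\ell,\tau_{ij}(t))$ for all $i,j$ and all $t\ge t_{\ell+1}$. These times are finite by Assumption 1.

**Definition 1.** The *critical overlap* $\omega^*(G,H)$ is the least $\omega$ for which some $U$ with $\mathcal B_G(U)\le\omega$ makes (2) converge to $x^*$ for every $f$, every $x^{(0)}$, and every schedule satisfying Assumption 1.

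The condition $\mathcal B_G(U)\le\omega$ says that $U$ has overlap $\omega$ for every partition. The entries of $U$ may depend on all of $H$.

## III. Graph-Induced Bounds on Absolute Values

Convergence of (2) is governed by $|S|$, whereas spectral information controls only $S$. The usual way to compare the two is to count the nodes in a ball. We replace this count by a quantity that can be far smaller.

**Definition 2.** Given an ordering of $V$, let $R_m(v)$ be the $m$-ball around $v$ in the graph that remains after deleting all nodes that precede $v$. The *reach number* $W_m(G)$ is the least $W$ such that, for every weight function $\mu:V\to[0,\infty)$, some ordering satisfies

$$\sum_{v\in V}\mu(R_m(v))\le W\mu(V).$$

This is an averaged form of the weak coloring number of Kierstead and Yang [15]. That number, $\operatorname{wcol}_m(G)$, is the minimum over orderings of $\max_i|\{v:i\in R_m(v)\}|$. On a tree ordered by depth, $i\in R_m(v)$ only if $v$ is $i$ or one of its $m$ nearest ancestors. Hence $W_m\le m+1$ on trees, however large their balls are.

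**Lemma 1.**

(a) $W_m(G)\le\operatorname{wcol}_m(G)\le N_m$, and $W_m$ does not increase on passing to a subgraph.

(b) If $G$ has no $K_h$ minor, with $h\ge4$, then $W_m(G)\le\binom{m+h-2}{h-2}(h-3)(2m+1)$.

(c) Place at most $s$ variables at each node of $G$. Let $G'$ be the graph that joins two variables when their nodes are within distance $b$. Then $W_m(G')\le sN_b\,W_{(m+1)b}(G)$.

See Appendix A for the proof. Part (b) is a direct consequence of a theorem of van den Heuvel et al. [16]. The next lemma applies to every graph, and growth enters it only through a logarithm.

**Lemma 2.** If $m,\nu\ge1$ are integers and $\nabla_{2m}(G)\le\nu$, then

$$W_m(G)\le C\,m^2\nu^4\log(2N_m).$$

See Appendix B for the proof. For comparison, a polynomial bound on $\nabla_r$ does not by itself give a polynomial bound on $\operatorname{wcol}_m$ [17].

We can now state the main matrix estimate.

**Theorem 1.** Let $H$ be as in (1). For every real polynomial $p$ of degree at most $m$,

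$$\big\|\,|p(H)|\,\big\|\le2\sqrt{m+1}\;W_m(G)\max_{\lambda\in[\lambda_{\min},\lambda_{\max}]}|p(\lambda)|. \tag{3}$$

**Corollary 1.** Let $M_\omega$ have entries $|(H^{-1})_{ij}|$ when $d_G(i,j)\ge\omega$, and zero otherwise. Then

$$\|M_\omega\|\le\frac{4}{\sqrt{\lambda_{\min}\lambda_{\max}}}\sum_{m\ge\omega}\sqrt{m+1}\;W_m(G)\,q^m. \tag{4}$$

Both results are proved in Appendix C. The idea is that deleting one node changes $p(H)$ by a matrix of low rank, and absolute values cost little on such a matrix.

Theorem 1 of [1] bounds one entry of $H^{-1}$ at a time. Corollary 1 bounds the combined effect of all distant entries, with no help from cancellation. Whenever $W_m$ is polynomial in $m$, this effect decays like $q^\omega$ up to a polynomial factor.

**Remark 1.** The infinity norm used in [1] admits no such bound. Let $A$ be the adjacency matrix of a ball of radius $r$ in the 3-regular tree, and let $H=I-0.34A$. Since $\|A\|\le2\sqrt2$, the condition number is bounded independently of $r$. However, the central row of $H^{-1}$ sums to at least $\sum_{k=0}^r1.02^k$.

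## IV. Asynchronous Architecture with Overlap

### A. Coordination Scheme

Define the polynomials

$$p_\omega(\lambda):=\frac{T_{\omega+1}(\xi(\lambda))}{T_{\omega+1}(\xi(0))},\qquad g_\omega(\lambda):=\frac{1-p_\omega(\lambda)}{\lambda}.$$

Processor $k$ forms the same subproblem as in [1], using its own delayed copy of $x$. It performs $\omega+1$ steps of the Chebyshev iteration on that subproblem and keeps the components in $V_k$:

$$x_{V_k}\leftarrow x_{V_k}+\Big(g_\omega(H_k^\omega)\,(f-Hx)_{V_k^\omega}\Big)_{V_k}. \tag{5}$$

The polynomial $g_\omega$ has degree $\omega$, and a walk of length at most $\omega$ that starts in $V_k$ stays in $V_k^\omega$. Therefore (5) is the scheme with $U=g_\omega(H)$ and $S=p_\omega(H)$, whatever the partition. Evaluating polynomials on overlapping regions is a standard way to save communication [18]. Here it also removes the need for synchronization.

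**Theorem 2.** The scheme (5) satisfies

$$\big\|\,|S|\,\big\|\le\alpha:=2q^{\omega+1}\min\Big\{2\sqrt{\omega+2}\;W_{\omega+1}(G),\ \sqrt n\Big\}. \tag{6}$$

If $\alpha<1$, then for every partition and every schedule satisfying Assumption 1,

$$\|x^{(t)}-x^*\|\le\frac{\alpha^\ell}{1-\alpha}\,\|x^{(0)}-x^*\|\qquad\text{for all }t\ge t_\ell. \tag{7}$$

See Appendix D for the proof. The orderings of Definition 2 occur only in the analysis. The processors need only their local data and the two eigenvalue bounds.

### B. Size of the Overlap

**Corollary 2.** We have $\alpha\le1/2$ whenever $\omega$ is at least the following threshold.

| Network | Threshold |
|---|---|
| No $K_h$ minor, any degree | $C_h\sqrt\kappa\,\log\kappa$ |
| No $K_h$ minor, degree at most $\Delta$ | $C\sqrt\kappa\,\log(h\kappa\log\Delta)$ |
| $(\gamma,\delta)$-separators, degree at most $\Delta$ | $C_{\gamma,\delta}\sqrt\kappa\,\log(\kappa\log\Delta)$ |
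| Arbitrary | $C\sqrt\kappa\,\log(2n)$ |

This is also proved in Appendix D. The third row says that a bounded-degree network admits a size-independent overlap as soon as its subnetworks can be bisected cheaply.

### C. Constrained Problems

Consider a nonsingular system $Kz=r$ with a bounded number of variables and equations per node and with bounded bandwidth. The optimality systems of equality-constrained quadratic programs and of quadratic games have this form. We apply (5) to $H=K^TK$ and $f=K^Tr$.

If the network has bounded degree and $(\gamma,\delta)$-separators, Lemma 1(c) shows that the sparsity graph of $H$ still has polynomial reach numbers. An overlap of order $\kappa_K\log(2\kappa_K)$ therefore suffices, where $\kappa_K=\|K\|\|K^{-1}\|$. This covers scenario trees with bounded branching.

**Remark 2.** Bound constraints can be handled near a strictly complementary solution. Add the constraint $x\ge0$ to (1), let $x^*$ now denote the constrained solution, and suppose that

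$$\eta:=\min_i|x_i^*-(Hx^*-f)_i|>0.$$

Using one more layer of data, each processor fixes at zero the variables with $x_i<(Hx-f)_i$ and applies (5) to the others. This test identifies the active set whenever $\|x-x^*\|<\eta/(1+\lambda_{\max})$. The error then evolves by $p_\omega(H_F)\oplus0$, where $H_F$ is the principal submatrix of the free variables.

In the proof of Theorem 2, every delayed vector stays within $\|x^{(0)}-x^*\|/(1-\alpha)$ of $x^*$. Hence (7) holds if $\|x^{(0)}-x^*\|<(1-\alpha)\eta/(1+\lambda_{\max})$.

## V. Worst-Case Networks

### A. Lower Bounds on the Overlap

A node cannot correct an error whose residual vanishes throughout the region that it sees. This gives an obstruction that applies to every choice of $U$.

**Lemma 3.** Let $w$ be a positive vector. Suppose that for each node $i$ there is a vector $u$ such that $|u|\le w$, $|u_i|=w_i$, and $Hu$ vanishes on the $\omega$-ball around $i$. Then $\omega^*(G,H)>\omega$.

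*Proof.* If $\mathcal B_G(U)\le\omega$, then $(Su)_i=u_i$, and so $w_i\le(|S|w)_i$. This holds for every $i$, which gives $\rho(|S|)\ge1$. When $I-S$ is nonsingular, the Chazan–Miranker theorem [9], [10, Sec. 6.3] states that $\rho(|S|)<1$ is necessary for convergence from all initial points under all schedules. When $I-S$ is singular, the iteration has a fixed point other than $x^*$. ∎

**Theorem 3.** There is an absolute constant $\kappa_0$ such that, for every $\kappa\ge\kappa_0$, the following problems of the form (1) exist, with condition number at most $\kappa$.

(a) A problem on a planar graph of degree at most 6 with $\omega^*(G,H)\ge c\sqrt\kappa\log\kappa$.

(b) For each integer $d\ge1$, a problem on a graph of degree at most 3 with $\omega^*(G,H)\ge dL$, where

$$L:=\Big\lfloor\frac{\log2}{2\log(1/q)}\Big\rfloor\ge c\sqrt\kappa.$$

This graph has $3dL2^d$ nodes and has no $K_h$ minor for $h>6d2^d$.

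The two constructions are in Appendices E and F. For fixed $\kappa$ and $d\to\infty$, part (b) gives $\omega^*\ge(1-o(1))L\log_2n$, while (6) gives $\omega^*\le(L+1)\log_2(4n)$ on every graph. Thus the last row of Corollary 2 is sharp as well.

Combining the upper and lower bounds gives our main result.

**Theorem 4.** Fix $\Delta\ge6$. For $h\ge5$ and $\kappa\ge\kappa_0$, let $\omega^*(h,\kappa)$ be the supremum of $\omega^*(G,H)$ over all graphs of degree at most $\Delta$ with no $K_h$ minor, and all problems (1) with condition number at most $\kappa$. Then

$$c\sqrt\kappa\,\log(h\kappa)\le\omega^*(h,\kappa)\le C_\Delta\sqrt\kappa\,\log(h\kappa). \tag{8}$$

Moreover, on a minor-closed family of graphs of arbitrary degree, $\omega^*(G,H)$ is bounded by a function of $\kappa$ if and only if the family omits some graph.

*Proof.* The upper bound is the second row of Corollary 2. Theorem 3(a) gives the lower bound $c\sqrt\kappa\log\kappa$, which suffices for $h\le12$. For $h\ge13$, Theorem 3(b) with the largest admissible $d$ gives $c\sqrt\kappa\log h$, and we take the larger of the two bounds.

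A minor-closed family that omits a graph excludes some $K_h$ as a minor, so the first row of Corollary 2 applies. Otherwise the family contains the graphs of Theorem 3(b) for all $d$. ∎

**Remark 3.** Under synchronous coordination, $\|S\|\le2q^{\omega+1}$ on every graph, so an overlap of order $\sqrt\kappa$ halves the error at each step. The factor $\log(h\kappa)$ in (8) is thus due to the delays.

### B. Exact Subproblem Solutions

One might expect that solving the subproblems to optimality can only improve on (5). This is false.

**Theorem 5.** For every sufficiently large $\omega$, there are a planar graph of degree at most 5, a problem (1) with $\kappa\le7001$, and a partition into connected subdomains such that the exact scheme with overlap $\omega$ has

$$\rho(S)\ge1.02^{\,\omega}.$$

See Appendix G for the proof. The graph grows with $\omega$, so the theorem is consistent with the convergence result of [1] for a fixed graph. On these same problems, (5) converges asynchronously with a factor that is exponentially small in $\omega$.

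**Remark 4.** Corollary 1 identifies two cases in which exact solutions are safe.

1. If the off-diagonal entries of $H$ are nonpositive, as in the estimation problem of [1], then $0\le((H_k^\omega)^{-1})_{ij}\le(H^{-1})_{ij}$.
2. If $H_k^\omega$ is replaced by the Schur complement of $H$ onto $V_k^\omega$, then $U$ is a truncation of $H^{-1}$, and $S=(H^{-1}-U)H$.

In both cases $|S|\le M_\omega|H|$. By (3) and (4), a size-independent overlap then gives asynchronous convergence on the networks in the first three rows of Corollary 2.

## VI. Conclusions and Future Work

On networks with an excluded minor, and on bounded-degree networks with small separators, a fixed overlap can replace synchronization for every well-conditioned quadratic program. For bounded degree, the overlap required depends on the excluded minor only through the logarithm of its order. The optimal order is attained by a fixed number of Chebyshev steps, and it is not attained by exact subproblem solutions.

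Our lower bounds concern stationary linear schemes with nodewise delays. They do not cover protocols with time stamps or auxiliary states, or delays tied to a specially chosen coarse partition. Our result for inequality constraints is local, and its global counterpart remains to be studied.

## Appendix

### A. Proof of Lemma 1

The inequalities in (a) follow from the identity

$$\sum_v\mu(R_m(v))=\sum_i\mu(i)\,|\{v:i\in R_m(v)\}|.$$

For a subgraph, extend $\mu$ by zero and restrict the resulting ordering. Part (b) follows from (a), because [16, Theorem 1.4] gives the same bound for $\operatorname{wcol}_m(G)$.

For (c), give each node the total weight of its variables, and take an ordering of $V$ from Definition 2 with radius $(m+1)b$. Go through the nodes in this order. At stage $v$, list all variables within distance $b$ of $v$ that have not yet been listed. There are at most $sN_b$ of them.

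A variable that is unlisted at the start of stage $v$ is farther than $b$ from every node preceding $v$. Every path of length at most $b$ from its node therefore avoids those nodes. Consequently, for each variable listed at stage $v$, its set $R_m$ in $G'$ is located inside $R_{(m+1)b}(v)$. Summing over $v$ proves (c). ∎

### B. Proof of Lemma 2

Set $r:=2m$, $L:=r+1$, and $D:=32\nu^2$. Steps 1 and 2 apply to every subgraph of $G$. Their method, which rounds a flow to paths that meet only when they share an endpoint, follows ideas in [19] and [20]. A counterpart of Step 3 for the threshold $\mu(V)/2$ appears in [21].

*Step 1. Let $\Gamma$ be a simple graph on a subset of $V$. Suppose that each edge $xy$ has an $x$–$y$ path $P_{xy}$ in $G$ of length at most $r$, and that edges with no common endpoint have disjoint paths. Then $|E(\Gamma)|\le D|V(\Gamma)|$.*

Otherwise, we may pass to a subgraph and assume that $\Gamma$ has minimum degree at least $D$. Choose $X\subseteq V(\Gamma)$ by including each node independently with probability $1/(4\nu)$. Build a graph $\Gamma'$ on $X$ by going through the nodes $a\in V(\Gamma)\setminus X$. If two neighbors of $a$ in $X$ are not yet joined, join one such pair and label the new edge by $a$.

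For an edge $xy$ with label $a$, let $z$ be the first node of $P_{xa}$, starting from $x$, that lies on $P_{ya}$. The segments from $x$ to $z$ and from $y$ to $z$ meet only at $z$. Remove $z$ from one of them that has positive length. This leaves disjoint, adjacent initial segments of $P_{xa}$ and $P_{ya}$, which we assign to $x$ and $y$.

Segments assigned to different nodes are disjoint. For equal labels this holds by construction, and for different labels it holds by hypothesis. Thus $\Gamma'$, without its isolated nodes, is a depth-$r$ minor of $G$. It has at most $\nu|X|$ edges, and its cliques have at most $2\nu+1\le3\nu$ nodes.

If $a\notin X$ is not a label, its neighbors in $X$ form a clique of $\Gamma'$. Therefore

$$|V(\Gamma)|\le(1+\nu)|X|+|\{a:a\text{ has at most }3\nu\text{ neighbors in }X\}|.$$

The first term has expectation at most $|V(\Gamma)|/2$. The number of neighbors of $a$ in $X$ is binomial with mean at least $8\nu$. By Chebyshev's inequality, it is at most $3\nu$ with probability at most $8/25$. Since $1/2+8/25<1$, taking expectations gives a contradiction.

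*Step 2. For every $\pi:V\to[0,1]$ there is a set $Z$ such that*

$$|Z|\le4L^2D\,\pi(V),\qquad\sum_{\{x,y\}:\ 1\le d_{G-Z}(x,y)\le r}\pi(x)\pi(y)\le4D\,\pi(V).$$

Assign flows $\phi_P\ge0$ to the paths of length between $1$ and $r$. Require the flow through each node to be at most $1/L$, and the flow between each pair $\{x,y\}$ to be at most $\pi(x)\pi(y)$. Take such an assignment with the largest total flow $F$.

Select each node $x$ independently with probability $\pi(x)$. For each selected pair $\{x,y\}$, independently choose at most one $x$–$y$ path, taking $P$ with probability $\phi_P/(\pi(x)\pi(y))$. Overall, $P$ is chosen with probability $\phi_P$, and two paths with four distinct endpoints are chosen independently. The expected number of such pairs that are chosen and intersect is at most

$$\tfrac12\sum_P\phi_P\sum_{v\in P}\sum_{P'\ni v}\phi_{P'}\le F/2.$$

Discard one path from each of these pairs and apply Step 1. Taking expectations gives $F/2\le D\pi(V)$.

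By linear programming duality, there are $z_v,y_{xx'}\ge0$ such that $\sum_{v\in P}z_v+y_{xx'}\ge1$ for every admissible $x$–$x'$ path $P$, and

$$\frac1L\sum_vz_v+\sum_{\{x,x'\}}\pi(x)\pi(x')\,y_{xx'}=F.$$

Let $Z:=\{v:z_v\ge1/(2L)\}$, so that $|Z|\le2L^2F$. Every pair within distance $r$ in $G-Z$ has $y_{xx'}\ge1/2$, so these pairs have total weight at most $2F$.

*Step 3. Let $\Lambda:=153L^2D^2$. For every $\mu\ge0$ and $\theta>0$, one can delete at most $\Lambda\mu(V)/\theta$ nodes so that every $m$-ball of the remaining graph has weight at most $\theta$.*

Rescale so that $\theta=17D$. First delete the nodes of weight greater than one, of which there are at most $\mu(V)$. Call an $m$-ball *heavy* if its weight exceeds $\theta$. Let $\pi$ be the restriction of $\mu$ to the union of the heavy balls, and delete the set given by Step 2. Define $\pi'$ in the same way for the new graph.

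A new heavy ball lies inside an old one. Hence each of its nodes is within distance $r$, in the new graph, of other nodes of total $\pi$-weight at least $\theta-1\ge16D$. Step 2 gives $16D\,\pi'(V)\le8D\,\pi(V)$.

The weight covered by heavy balls therefore halves in each round, and repeating the procedure removes all of them. The total number of deleted nodes is at most $(1+8L^2D)\mu(V)\le\Lambda\mu(V)/\theta$.

*Step 4. Construction of the ordering.*

For $s\in\mathbb Z$, define

$$Y_s:=\{v:2^s<\mu(v)\le2^{s+1}\},\qquad A_s:=\{v:2^s/N_m<\mu(v)\le2^s\}.$$

Let $Z_s$ be the set given by Step 3 for the restriction of $\mu$ to $A_s$ and the threshold $2^s$. Only finitely many of these sets are nonempty. Go through $s$ in decreasing order, and at stage $s$ list the unlisted nodes of $Y_s\cup Z_s$. The nodes left over have weight zero. They are listed last and contribute nothing.

After stage $s$, each $m$-ball of the unlisted graph has weight at most $2^s$ inside $A_s$ and at most $N_m\cdot2^s/N_m$ outside it. Applying this after stage $s+1$ shows that a node $v$ listed at stage $s$ has $\mu(R_m(v))\le2^{s+2}$. Each node belongs to at most $\lceil\log_2N_m\rceil$ of the sets $A_s$. Thus

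$$\sum_v\mu(R_m(v))\le\sum_s2^{s+2}(|Y_s|+|Z_s|)\le4\big(1+\Lambda\lceil\log_2N_m\rceil\big)\mu(V).$$

Since $\Lambda\le Cm^2\nu^4$, the lemma follows. ∎

### C. Proof of Theorem 1 and Corollary 1

Let $\bar p$ denote the maximum in (3). The matrix $|p(H)|$ is symmetric and nonnegative, so its norm equals $a^T|p(H)|a$ for some unit vector $a\ge0$. Apply Definition 2 with $\mu(i)=a_i^2$, and number the nodes in the resulting order.

Let $H_v$ be the principal submatrix of $H$ on $\{v,\dots,n\}$. Let $X_v$ be $p(H_v)$ padded with zeros to size $n\times n$, and set $X_{n+1}:=0$. Then

$$p(H)=\sum_{v=1}^nD_v,\qquad D_v:=X_v-X_{v+1}.$$

Each $D_v$ has three properties.

*Support.* Expand the powers of $H_v$ as sums over walks, allowing a walk to stay at a node. The walks that avoid $v$ cancel in $D_v$. Hence $D_v$ is supported on $R_m(v)\times R_m(v)$.

*Norm.* The eigenvalues of every principal submatrix of $H$ lie in $[\lambda_{\min},\lambda_{\max}]$. Hence $\|D_v\|\le2\bar p$.

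*Rank.* Let $y$ be a vector on $\{v,\dots,n\}$ that is orthogonal to $e_v,H_ve_v,\dots,H_v^me_v$. By symmetry, $(H_v^sy)_v=0$ for $0\le s\le m$. Induction on $s$ then gives $H_v^sy=(0,H_{v+1}^sy')$, where $y=(0,y')$. Hence $D_vy=0$, and $\operatorname{rank}D_v\le m+1$.

The last two properties give $\||D_v|\|\le\|D_v\|_F\le2\sqrt{m+1}\,\bar p$. Together with the first, this yields

$$a^T|p(H)|a\le\sum_va^T|D_v|a\le2\sqrt{m+1}\,\bar p\sum_v\mu(R_m(v))\le2\sqrt{m+1}\,\bar p\,W_m(G).$$

For the corollary, we use the classical expansion

$$\frac1\lambda=\frac{1}{\sqrt{\lambda_{\min}\lambda_{\max}}}\Big(1+2\sum_{m\ge1}q^mT_m(\xi(\lambda))\Big),\qquad\lambda\in[\lambda_{\min},\lambda_{\max}].$$

As in [6], the terms with $m<\omega$ do not contribute to entries at distance $\omega$ or more. Therefore

$$M_\omega\le\frac{2}{\sqrt{\lambda_{\min}\lambda_{\max}}}\sum_{m\ge\omega}q^m|T_m(\xi(H))|.$$

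Applying (3) to each term gives (4). ∎

### D. Proof of Theorem 2 and Corollary 2

Since $\xi(0)=(q+q^{-1})/2$, we have $|p_\omega|\le2q^{\omega+1}$ on $[\lambda_{\min},\lambda_{\max}]$. The bound (6) follows from Theorem 1 and from $\||S|\|\le\|S\|_F\le\sqrt n\|S\|$.

Let $e^{(t)}:=x^{(t)}-x^*$ and $v:=\sum_{k\ge0}|S|^k|e^{(0)}|$. Then

$$|e^{(0)}|\le v,\qquad|S|v\le v,\qquad\|v\|\le\|e^{(0)}\|/(1-\alpha).$$

We use the nested-box argument of [10]. We claim that, for $t\ge t_\ell$, both $|e_j^{(t)}|$ and $|e_j^{(\tau_{ij}(t))}|$ are at most $(|S|^\ell v)_j$.

For $\ell=0$, this follows from $|S|v\le v$ by induction on $t$. Suppose that it holds for $\ell$. Then every update of node $j$ at a time $t\ge t_\ell$ produces an error of at most $(|S|^{\ell+1}v)_j$. By the definition of $t_{\ell+1}$, all values held or read from that time on come from such updates. This proves the claim, and (7) follows by taking norms.

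For the corollary, note that $q\le e^{-2/\sqrt\kappa}$. This gives the last row directly. Suppose now that $W_m\le Am^a$ for all $m\ge1$, with $A\ge1$. With $m=\omega+1$,

$$\alpha\le4\sqrt2\,A\,m^{a+1/2}e^{-2m/\sqrt\kappa}\le C_aA\,\kappa^{a+1}e^{-m/\sqrt\kappa}.$$

Thus $\alpha\le1/2$ once $\omega\ge C_a'\sqrt\kappa\log(A\kappa)$. It remains to find $A$ and $a$.

The first row follows from Lemma 1(b). For the next two rows, use Lemma 2 with $N_m\le\Delta^{m+1}$. Graphs with no $K_h$ minor have edge density $O(h\sqrt{\log h})$ [22], and this bounds $\nabla_r$ for every $r$. Hence $W_m\le Ch^5m^3\log\Delta$. Graphs with $(\gamma,\delta)$-separators satisfy $\nabla_r\le C_{\gamma,\delta}\,r^{5/\delta^2}$ for $r\ge1$ [23, Theorem 3]. Hence $W_m\le C_{\gamma,\delta}\,m^{3+20/\delta^2}\log\Delta$. ∎

### E. Proof of Theorem 3(a)

The construction is a least-squares formulation of a weakly damped wave equation on a cylinder. Set

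$$\epsilon:=63/\sqrt\kappa,\qquad\beta:=e^{-\epsilon},\qquad J:=\big\lfloor\log(1/\epsilon)/(6\epsilon)\big\rfloor.$$

Throughout, $\kappa$ is sufficiently large.

*The problem.* The nodes are the pairs $(t,x)\in\mathbb Z_{4J}\times\{1,\dots,2J\}$. We call $t$ the layer, and call a node even or odd according to the parity of $t+x$. Values at $x=0$ and $x=2J+1$ are taken to be zero. For each odd node, define

$$F^+_{t,x}(z):=z_{t+1,x}-\tfrac\beta2z_{t,x+1}-z_{t,x},\qquad F^-_{t,x}(z):=\beta^2z_{t-1,x}-\tfrac\beta2z_{t,x-1}+z_{t,x}.$$

Let $z^THz$ be the sum of the squares of all these forms, and let $G$ be the sparsity graph of $H$. Its edges have directions $(1,0)$, $(0,1)$, and $(1,-1)$. Thus $G$ is a subgraph of a triangulated cylinder, so it is planar and has degree at most 6.

*Conditioning.* Each form has at most three coefficients, all of modulus at most one, and each variable occurs in at most four forms. Hence $\|H\|\le12$.

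Let $A$ be one quarter of the adjacency matrix of the path on $\{1,\dots,2J\}$, so that $\|A\|\le1/2$. Define

$$(Bu)_t:=u_{t+1}-2\beta Au_t+\beta^2u_{t-1}.$$

The operator $B$ is normal. Its eigenvalues have modulus $|\zeta-\beta e^{\mathrm i\phi}|\,|\zeta-\beta e^{-\mathrm i\phi}|$, where $|\zeta|=1$ and $|\cos\phi|\le1/2$. Both factors are at least $1-\beta$, and the larger one is at least $\beta|\sin\phi|\ge1/2$. Hence $\|Bu\|\ge\frac12(1-\beta)\|u\|$.

Given $z$, let $u$ equal $z$ on the even nodes and zero on the odd nodes. Then $Bu$ equals $F^++F^-$ on the odd nodes and vanishes on the even nodes, so $\|Bu\|^2\le2z^THz$. The definition of $F^+$ also gives $\|z-u\|\le\frac32\|u\|+(z^THz)^{1/2}$. Consequently,

$$\|z\|\le9(1-\beta)^{-1}(z^THz)^{1/2}.$$

Since $1-\beta\ge\epsilon/2$, the condition number is at most $12\cdot324/\epsilon^2\le\kappa$.

*Dispersion.* We claim that

$$|(T_k(A))_{xx'}|\le Ck^{-1/3}\qquad(1\le k\le2J). \tag{9}$$

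By the method of images, each entry is a signed sum of at most three integrals of the form

$$\frac1{2\pi}\int_{-\pi}^{\pi}\cos(k\phi(\theta))\,e^{\mathrm ij\theta}\,d\theta,\qquad\phi(\theta):=\arccos(\tfrac12\cos\theta),\quad j\in\mathbb Z.$$

The function $\phi''(\theta)=3\cos\theta\,(4-\cos^2\theta)^{-3/2}$ has only simple zeros. We can therefore split $[-\pi,\pi]$ into finitely many intervals, on each of which $|\phi''|$ or $|\phi'''|$ is bounded away from zero. Van der Corput's lemma [24, Ch. VIII] states that $|\int e^{\mathrm i\psi}|\le C_s\lambda^{-1/s}$ on any interval where $|\psi^{(s)}|\ge\lambda$, for $s\ge2$. Applying it to $\psi=\pm k\phi+j\theta$ proves (9).

*Test vectors.* For an even node $i=(t_i,x_i)$, set $y_s:=\beta^sT_{|s|}(A)e_{x_i}$ for $s\in\mathbb Z$. These vectors satisfy

$$y_{s+1}-2\beta Ay_s+\beta^2y_{s-1}=0.$$

On the layers $t_i+s$ with $|s|\le J$, define

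$$z^i_{t_i+s,x}:=\begin{cases}(y_s)_x&\text{at even nodes,}\\(y_{s+1})_x-\frac\beta2(y_s)_{x+1}&\text{at odd nodes.}\end{cases}$$

Set $z^i=0$ on the other layers. Both forms $F^\pm$ vanish on the layers with $|s|\le J-1$. Hence $Hz^i$ vanishes on the layers with $|s|\le J-2$.

By (9), the entries of $z^i$ on layer $t_i+s$ are at most $C'\beta^{-|s|}|s|^{-1/3}$ in modulus, for $2\le|s|\le J$. Fix an integer $s_0\ge2$ with $C's_0^{-1/3}\le1/4$. For large $\kappa$, the bound is at most $1/2$ at $|s|=s_0$. At $|s|=J$, it is at most $C'\epsilon^{-1/6}\epsilon^{1/3}\le1/2$. The bound is log-convex in $|s|$, so $|z^i|\le1/2$ on all layers at offset $s_0$ or more.

Let $w_j:=\max_i|z_j^i|$. For even $j$, the choice $i=j$ gives $w_j\ge1$. For odd $j=(t,x)$, the choice $i=(t+1,x)$ gives $w_j\ge7/8$. The maximum is therefore attained by a node $i$ fewer than $s_0$ layers away from $j$.

An edge changes the layer by at most one. For this $i$, the vector $Hz^i$ thus vanishes on the $(J-s_0-1)$-ball around $j$. Lemma 3 gives $\omega^*\ge J-s_0\ge c\sqrt\kappa\log\kappa$. ∎

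### F. Proof of Theorem 3(b)

For large $\kappa$ we have $L\ge2$, and the definition of $L$ gives $q^{-L}\le\sqrt2$. Let $V:=\{0,1\}^d\times\mathbb Z_{3dL}$, where the second coordinate is the layer.

Define an orthogonal matrix $Q$ that maps layer $t$ to layer $t+1$. It acts as the identity on the first coordinate unless $L$ divides $t+1$. In that case it applies

$$\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}$$

to bit number $(t+1)/L\bmod d$, and we call the step a *mixing step*. Set

$$H:=(I-qQ)^T(I-qQ)=(1+q^2)I-q(Q+Q^T).$$

The eigenvalues of $H$ lie in $[(1-q)^2,(1+q)^2]$, and the ratio of these endpoints is $\kappa$.

The sparsity graph has $6d2^d$ nodes of degree 3, and all other nodes have degree 2. For $h\ge4$, each contracted set of a $K_h$ minor contains a node of degree 3. This proves the assertion about minors.

For a node $i$ in layer $t$, set

$$w_i:=q^{\,t\bmod L},\qquad u:=w_i\sum_{|s|\le dL}q^sQ^se_i.$$

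The terms of $u$ lie in distinct layers, so $u_i=w_i$. Since $(1+q^2)q^s=q\,(q^{s-1}+q^{s+1})$, the vector $Hu$ vanishes on the layers $t+s$ with $|s|\le dL-1$. These layers contain the $(dL-1)$-ball around $i$.

Let $j$ lie in layer $t+s$ with $|s|\le dL$, and put $k:=\lfloor(t+s)/L\rfloor-\lfloor t/L\rfloor$. There are $|k|\le d$ mixing steps between the two layers, and they act on distinct bits. Hence $|(Q^se_i)_j|\le2^{-|k|/2}$. Also, $w_iq^s=w_jq^{kL}$. It follows that

$$|u_j|\le w_j\,q^{kL}\,2^{-|k|/2}\le w_j.$$

Lemma 3 gives $\omega^*\ge dL$. ∎

### G. Proof of Theorem 5

We join two binary trees by paths of graded lengths, so that each leaf of the first tree sees exactly one branch of the second. This geometry was suggested by the exponentially large half graphs in powers of planar graphs [25].

*The problem.* Let $d:=\lfloor\omega/2\rfloor$ and $\epsilon:=10^{-3}$. For each binary word $\sigma$ of length at most $d$, take two nodes $a_\sigma$ and $b_\sigma$. Join them by a path $P_\sigma$ with $\omega-d+|\sigma|$ edges and new interior nodes. Add one more node $o$. Define

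$$\begin{aligned}x^THx:={}&\epsilon\|x\|^2+(x_o-x_{b_\emptyset})^2+\sum_\sigma c_\sigma\sum_{ij\in P_\sigma}(x_i-x_j)^2\\&+\sum_{|\sigma|<d}\Big[(x_{b_\sigma}-x_{b_{\sigma0}}-x_{b_{\sigma1}})^2+\sum_{s\in\{0,1\}}\big(x_{a_{\sigma s}}-\tfrac1{\sqrt2}x_{a_\sigma}\big)^2\Big],\end{aligned}$$

where $c_\sigma=1$ if $|\sigma|\in\{0,d\}$, and $c_\sigma=\epsilon$ otherwise.

The sparsity graph has degree at most 5. To see that it is planar, regard each $P_\sigma$ as one edge and omit the pendant node $o$. The graph is then built from subdivided copies of $K_4$ by repeatedly gluing along a single edge, and this operation preserves planarity.

The diagonal entries of $H$ are at most $2+2\epsilon$, except for the entry $3+\epsilon$ at $b_\emptyset$. The only positive off-diagonal entries join siblings $b_{\sigma0}$ and $b_{\sigma1}$. All absolute row sums are at most $7+\epsilon$, and $H\succeq\epsilon I$. Hence $\kappa\le7001$.

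*Distances.* Let $|\ell|=d$. A path from $a_\ell$ to the $b$-tree must traverse some $P_\sigma$. If it first does so at $\sigma$, it reaches $b_\sigma$ after at least

$$\operatorname{dist}(\ell,\sigma)+\omega-d+|\sigma|\ge\omega$$

steps, where $\operatorname{dist}$ is the distance in the binary tree. Equality holds exactly when $\sigma$ is a prefix of $\ell$. Thus the $\omega$-ball around $a_\ell$ contains $b_\sigma$ if and only if $\sigma$ is a prefix of $\ell$. Also, $d_G(a_\ell,o)=\omega+1$, and any two leaves $a_\ell$ are within distance $2d\le\omega$.

*The partition.* The subdomains are $\{o\}$, the singletons $\{a_\ell\}$ with $|\ell|=d$, and the set $V_0$ of all remaining nodes. The set $V_0$ is connected and $V_0^\omega=V$, so its rows of $S$ vanish. In the exact scheme, $S_{ij}=0$ whenever $j$ lies in the expanded subdomain of $i$. With $\bar a:=2^{-d/2}\sum_{|\ell|=d}e_{a_\ell}$, symmetry therefore gives

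$$Se_o=\eta_1\bar a,\qquad S\bar a=\eta_2e_o$$

for some scalars $\eta_1,\eta_2$. Hence $\rho(S)^2\ge|\eta_1\eta_2|$.

*Two elementary facts.* First, a positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, which dominates entrywise the inverse of each principal submatrix. This follows from the Neumann series.

Second, consider a positive definite tridiagonal matrix of order $k$ with off-diagonal entries $-1$ and with diagonal entries bounded as above. The corner entry $(1,k)$ of its inverse is the reciprocal of its determinant, and the determinant increases with the diagonal.

Let $\theta:=1.05$, so that $\theta+\theta^{-1}\ge2+2\epsilon$. With constant diagonal $\theta+\theta^{-1}$, the determinant is $D_k=\sum_{j=0}^k\theta^{k-2j}\le(k+1)\theta^k$. Raising one diagonal entry by $1$ adds a term $D_jD_{k-1-j}$. The corner entry is therefore at least

$$\Phi(k):=\frac{1}{2(k+1)^2\theta^k}.$$

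*Bound on $\eta_1$.* Let $Y$ be the $\omega$-ball around $a_\ell$, and let $H_Y$ be the corresponding principal submatrix. Then $S_{a_\ell,o}=(H_Y^{-1})_{a_\ell,b_\emptyset}$. The set $Y$ contains no two siblings of the $b$-tree, so the off-diagonal entries of $H_Y$ are nonpositive.

The branch from $b_\emptyset$ to $b_\ell$, followed by $P_\ell$, is an induced path in $Y$ with $\omega+d+1$ nodes and off-diagonal entries $-1$. The two facts give

$$\eta_1\ge2^{d/2}\,\Phi(\omega+d+1).$$

*Bound on $\eta_2$.* Let $Y'$ be the $\omega$-ball around $o$. Then $\eta_2$ is the $o$-component of the solution of $H_{Y'}y=-(H\bar a)_{Y'}$. This system is invariant under the automorphisms of the binary tree. We restrict it to invariant vectors, using the normalized indicators of the orbits as an orthonormal basis.

Siblings lie in the same orbit, so the reduced matrix has nonpositive off-diagonal entries. The reduced right-hand side is nonnegative, and it equals $1$ on the orbit $\{a_\sigma:|\sigma|=d-1\}$.

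The node $o$, the nodes of $P_\emptyset$, and levels $1,\dots,d-1$ of the $a$-tree form an induced path of $\omega+1$ orbits. Along this path, the diagonal entries are unchanged and the off-diagonal entries are $-1$. Indeed, the entry between levels $s$ and $s+1$ is

$$-2^{s+1}\cdot2^{-1/2}\cdot2^{-s/2}\cdot2^{-(s+1)/2}=-1.$$

The two facts give $\eta_2\ge\Phi(\omega+1)$.

Combining the two bounds, we obtain

$$\rho(S)^2\ge c\,\omega^{-4}\big(2^{1/4}\theta^{-5/2}\big)^\omega.$$

Since $2^{1/4}\theta^{-5/2}>1.05>1.02^2$, the theorem follows. ∎
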